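# Group selection in partially linear additive models under arbitrary concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-dimensional partially linear additive model with grouped variables when nothing is assumed about the dependence between the linear and the nonparametric covariates. The coefficient vector need not be identified, and we ask how accurately an $r$-dimensional affine subspace can locate it. For $J$ components of smoothness $s>1/2$ and continuous linear covariates, consistency is possible exactly when $r+1>J/\min(s,1)$. We find the minimax rate for each fixed $r$. Its exponent is determined by how well a sum of $J$ smooth curves can fill a cube. A dimension of order $J\log n$ restores the oracle rate, and this order cannot be reduced. Groups with more than $J/\min(s,1)$ variables and generic coefficients can still be selected consistently, while any smaller group can be hidden completely.

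*Key words and phrases.* Concurvity, group selection, minimax rate, partial identification, space-filling curves.

## 1 Introduction

Suppose that $(Y_i,X_i,T_i)$, $i=1,\dots,n$, are independent copies of $(Y,X,T)$, where $T\in[0,1]^J$ and $X\in\mathbb R^N$ is divided into $p$ groups of sizes $d_k\le d$. The partially linear additive model with grouped variables (GPLAM) of Wei (2012) is

$$Y_i=\sum_{k=1}^pX_{ik}'\beta_k+\sum_{j=1}^Jg_j(T_{ij})+\varepsilon_i. \tag{1.1}$$

At most $q$ of the $\beta_k$ are nonzero, the $g_j$ have smoothness $s>1/2$, and $p$ may far exceed $n$.

Wei removes the nonparametric part by a spline projection and then applies the group Lasso and the adaptive group Lasso. Conditions (A1)–(A4) of that paper have an unusual feature: they impose the sparse Riesz condition on $X$ alone and leave the joint law of $X$ and $T$ free. Lemma 1 there transfers the condition to the projected design. This transfer cannot hold in general, since the splines reproduce a column of the design when $T_1$ is one of the linear covariates. The example loses only one direction of $\beta$, however. How much of $\beta$ can $J$ smooth components hide in the worst case?

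The existing theory excludes the problem by assumption. Robinson (1988) and Xie and Huang (2009) require $X$ to have a nondegenerate residual covariance after adjustment for $T$. Under conditions of this kind, Müller and van de Geer (2015) obtain the oracle rate in high dimensions, and Yu, Levine and Cheng (2019) give minimax bounds for additive nuisance functions. The failure of such conditions is a form of concurvity (Buja, Hastie and Tibshirani (1989)).

Several papers treat particular kinds of degeneracy. Datta and Stein (2025) determine when a slope between Gaussian random fields is estimable. Raykov et al. (2026) identify coefficients outside a given confounding subspace, and Hounyo (2026) studies direction-dependent rates after nuisance projection. Kelner et al. (2023) consider sparse regression with a known covariance matrix that has a few small eigenvalues. In these works the structure of the degeneracy is part of the hypothesis. We know of no earlier rate for $\beta$ that holds for every dependence between $X$ and $T$.

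In this paper, an estimator is an affine subspace $\hat F$ of dimension at most $r$, called an *$r$-flat*, and its loss is the Euclidean distance $\operatorname{dist}(\beta,\hat F)$. Put $s_0=\min(s,1)$, $m=r+1$ and

$$\kappa_r=\begin{cases}0,& m\le J/s_0,\\[2pt] 1-\dfrac{J}{sm},& m>J/s_0,\ s\le1,\\[8pt] \dfrac{s(m-J)}{s(m-J)+J},& m>J/s_0,\ s>1.\end{cases} \tag{1.2}$$

We show that, for fixed $J$ and $r$ and under the growth conditions of Corollary 3.1, the minimax rate is

$$\sqrt{\frac{q(d+\log p)}n}+\Big(\frac1{\sqrt n}+\frac{q\log p}{n}\Big)^{\kappa_r}, \tag{1.3}$$

with no logarithmic gap. We also find the order of $r$ that removes the second term when $J$ may grow, and the exact group size above which selection remains possible.

Section 2 defines the estimators, and Section 3 states their properties together with the lower bounds. Section 4 discusses the limits of the results. All proofs are in Section 5.

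## 2 Estimation in GPLAM up to a subspace

Let $\mathbf X$ be the $n\times N$ design matrix, $\mathbf Y$ the response vector, and $S_u$ the set of vectors in $\mathbb R^N$ with at most $u$ nonzero groups. We write $\|\cdot\|$ for the Euclidean norm, $\langle y,z\rangle_n=y'z/n$ and $\|y\|_n^2=\langle y,y\rangle_n$. A function of $T$ is identified with its vector of sample values when appropriate.

Write $s=l+a$ with $l$ an integer and $0<a\le1$. The Hölder norm of $f:[0,1]\to\mathbb R$ is
$$\max_{i\le l}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^a}.$$
Let $\mathcal G$ consist of the functions $\sum_{j\le J}f_j(t_j)$ in which each $f_j$ has Hölder norm at most one. For $\tau>0$, define

$$|v|_\tau=\min_{t\ge0,\ f\in\mathcal G}\{\|\mathbf Xv-tf\|_n+\tau t\}=\max_{z\in\mathcal Z_\tau}\langle z,\mathbf Xv\rangle_n, \tag{2.1}$$

where
$$\mathcal Z_\tau=\{z\in\mathbb R^n:\|z\|_n\le1,\ |\langle z,f\rangle_n|\le\tau\text{ for all }f\in\mathcal G\}.$$
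The equality is the usual duality for an infimal convolution of norms. A small value of $|v|_\tau$ means that the nonparametric part can imitate $\mathbf Xv$.

Let $E(u,\tau)=\{v\in S_u:|v|_\tau\le1\}$. Its Kolmogorov width is

$$\omega_r(u,\tau)=\min_{\dim V\le r}\ \sup_{v\in E(u,\tau)}\operatorname{dist}(v,V),$$

and $V_r(u,\tau)$ denotes a minimizing linear subspace. By homogeneity,

$$\operatorname{dist}(v,V_r(u,\tau))\le\omega_r(u,\tau)\,|v|_\tau,\qquad v\in S_u. \tag{2.2}$$

Thus (2.2) is a lower sparse Riesz inequality modulo a subspace. Set

$$\delta_n=\sqrt{\frac{q(d+\log p)}n},\qquad \Lambda=\log p+d\log n,\qquad \tau_n=\frac1{\sqrt n}+\frac{q\Lambda}n .$$

Let $M_n=\lfloor c_0n/(2q\Lambda)\rfloor$, with $c_0$ from Lemma 1 below. Put $u_n=2qM_n$, $r_n=\lceil J\log n\rceil$ and $E_n=\delta_nE(2q,\delta_n)$.

**Step 1.** For each set of $\min(2q,p)$ groups, choose at most $5^{2qd}$ vectors $z\in\mathcal Z_{\delta_n}$ such that $\max_z\langle z,\mathbf Xv\rangle_n\ge|v|_{\delta_n}/2$ for all $v$ supported on those groups. The maximizers in (2.1) for a $1/2$-net of the unit sphere of $|\cdot|_{\delta_n}$ have this property. Let $\mathcal Z^0$ be the union of these sets. The initial estimator is

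$$\tilde\beta\in\arg\min_{b\in S_q}\ \max_{z\in\mathcal Z^0}|\langle z,\mathbf Y-\mathbf Xb\rangle_n| .$$

**Step 2.** Put
$$V^{(1)}=V_r(u_n,\tau_n),\qquad V^{(2)}=V_{r+1}(u_n,\tau_n),\qquad V^{(3)}=V_{r_n}(2q,\delta_n).$$
Take an orthonormal basis $\{a_i\}$ of the orthogonal complement of $V^{(1)}$ in $V^{(1)}+V^{(2)}+V^{(3)}$, such that all but at most $r+1$ of its members are orthogonal to $V^{(2)}$. Let $z_i\in\mathbb R^n$ minimize $B_{a_i}$, where

$$B_a(z)=\tau_n\|z\|_n+\max_{f\in\mathcal G}|\langle z,f\rangle_n|+\max_{v\in E_n}|a'v-\langle z,\mathbf Xv\rangle_n| .$$

The final estimator is

$$\hat F_r=\hat\beta+V^{(1)},\qquad \hat\beta=\tilde\beta+\sum_ia_i\langle z_i,\mathbf Y-\mathbf X\tilde\beta\rangle_n .$$

When $\kappa_r=0$, we omit Step 2 and take $\hat F_r=\{\tilde\beta\}$. Ties are broken measurably. Outside the event of Lemma 1 with $u=u_n$, the estimators may be defined arbitrarily.

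Step 1 is a minimum distance method in the manner of Yatracos (1985). Step 2 combines the bias correction of Zhang and Zhang (2014) with the minimax linear estimation of Donoho (1994). All the subspaces and the vectors $z_i$ depend on the covariates only.

## 3 Asymptotic properties of the estimators

Fix $s>1/2$, $\nu\in(1/2,1)$ and positive constants $L,K,\sigma$. We use the following conditions.

**(A1)** $g=\sum_jg_j$ belongs to $L\mathcal G$.

**(A2)** $\beta\in S_q$, where $q\ge1$ and $q(d+\log p)\le n^\nu$.

**(A3)** $\mathrm E\exp\{(v'X)^2/K^2\}\le2$ for every unit vector $v$. For every $j$ and every $N\times j$ matrix $O$ with orthonormal columns, $O'X$ has a density bounded by $K^j$.

**(A4)** $\mathrm E(e^{t\varepsilon}\mid X,T)\le e^{\sigma^2t^2/2}$ for all $t$.

Let $\mathcal P_n$ be the class of laws satisfying (1.1) and (A1)–(A4). The conditional law of $T$ given $X$ is unrestricted and may change with $n$. All $O_p$ statements are uniform over $\mathcal P_n$. In the lower bounds, $K$ is taken to be a sufficiently large constant.

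Condition (A3) holds for centered Gaussian vectors whose covariance eigenvalues are bounded away from zero and infinity. It also holds for independent, centered, uniformly sub-Gaussian coordinates with densities bounded by a constant $K_0$, because each $j$-dimensional projection then has density at most $(CK_0)^j$ (Rudelson and Vershynin (2015)).

### 3.1 Estimation consistency and minimax rates

The first theorem describes what remains of the sparse Riesz condition after adjustment for an arbitrary $T$.

**Theorem 3.1.** *Assume (A3). Let $u\Lambda\le c_0n$, $m=r+1\le n$ and $\max(n^{-1/2},J^{1+s}n^{-s})\le\tau\le1$. The following bounds hold with probability tending to one, uniformly over the law of $(X,T)$.*

*(i) $\omega_r(u,\tau)\le C(J/\tau)^{\min\{1,\,J/(s_0m)\}}$, where $C$ depends only on $s$ and $K$.*

*(ii) If $J$ and $r$ are fixed, then $\omega_r(u,\tau)\le C\tau^{\kappa_r-1}$, where $C$ depends only on $s,K,J,r$.*

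**Theorem 3.2.** *Assume (A1)–(A4), with $J$ and $r$ fixed. Then*
$$\operatorname{dist}(\beta,\hat F_r)=O_p(\delta_n+\tau_n^{\kappa_r}).$$

**Theorem 3.3.** *Let $J$ and $r$ be fixed. Suppose that all groups have size $d$, that $p\to\infty$, and that $2(r+1)\le q\le p^{1/3}$. There is $c>0$ such that, for large $n$, every $r$-flat $\hat F$ computed from the data satisfies*
$$\sup_{P\in\mathcal P_n}P\Big[\operatorname{dist}(\beta,\hat F)>c\Big\{\delta_n+\Big(\frac1{\sqrt n}+\frac{q\log p}n\Big)^{\kappa_r}\Big\}\Big]\ge\frac12 .$$

Together these theorems give the minimax rate.

**Corollary 3.1.** *In the setting of Theorem 3.3, suppose that $d\log n=O(\log p)$ or $qd\log n=O(\sqrt n)$. Then (1.3) is the minimax rate over $\mathcal P_n$, and $\hat F_r$ attains it.*

In particular, the least dimension that permits uniform consistency is
$$r_0=\lfloor J/s_0\rfloor ,$$
whatever the number of linear covariates.

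**Remark 3.1.** The proof of the lower bound $n^{-\kappa_r/2}$ requires only that some $q$ groups contain $r+1$ variables between them. Hence $n^{-\kappa_r/2}$ is also the minimax rate in the classical model with fixed $N>r$ and $q=p$. For $J=1$ and $s=2$, a point cannot estimate $\beta$ consistently, a line can do so at rate $n^{-1/3}$, and a plane at rate $n^{-2/5}$.

**Remark 3.2.** Suppose that a spline space with projection $P_Z$ approximates $\mathcal G$ within $O(\delta_n)$, and that $(I-P_Z)\mathbf X$ does satisfy a lower sparse Riesz condition on $S_{2q}$. Then $\|(I-P_Z)\mathbf Xv\|_n\le C|v|_{\delta_n}$, so $\omega_0(2q,\delta_n)=O(1)$. By (5.5) below, $\tilde\beta$ attains the oracle rate $\delta_n$ without being told that the condition holds.

The next theorem allows $J$ to grow.

**Theorem 3.4.** *(i) Assume (A1)–(A4) and $J^{1+s}\le n^s\delta_n$. The flat $\tilde\beta+V^{(3)}$ has dimension at most $\lceil J\log n\rceil$, and its distance from $\beta$ is $O_p(\delta_n)$.*

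*(ii) Let $J\le\sqrt n$ and $r=o(J\log n)$. For $p=q=1$ and a suitable $d=O(r+J)$, there is a sequence $C_n\to\infty$ such that, for large $n$, every $r$-flat $\hat F$ satisfies*
$$\sup_{P\in\mathcal P_n}P\{\operatorname{dist}(\beta,\hat F)>C_n\delta_n\}\ge1/2.$$

### 3.2 Selection consistency

Let $A_1=\{k:\beta_k\ne0\}$. We select a group when it stays away from zero along the whole flat:
$$\hat A=\{k:\|b_k\|>\lambda_n\text{ for all }b\in\hat F_r\}.$$
If $T$ may be chosen after $\beta$, a single component can absorb $X'\beta$. Exact selection therefore needs some genericity, which we express by drawing the directions of the coefficients at random.

**Theorem 3.5.** *Assume (A1)–(A4). Fix $J$ and $r\ge r_0$, and let $\lambda_n/(\delta_n+\tau_n^{\kappa_r})\to\infty$.*

*(i) $P(\hat A\subset A_1)\to1$ uniformly over $\mathcal P_n$.*

*(ii) Suppose that each $k\in A_1$ has size $d_k\ge d_*>r$, a nonrandom length $\|\beta_k\|\ge b_n$, and a uniformly distributed direction. Let the directions be independent of the covariates and errors; $g$ may depend on them. Then*
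$$P(\hat A\ne A_1)\le o(1)+q(C\lambda_n/b_n)^{d_*-r}.$$

*(iii) If $d_1\le r_0$, there are a law of $(X,T)$ satisfying (A3) and a constant $c>0$ with the following property. Every model with $g=0$ and $\|\beta_1\|\le c$ gives the same distribution of the data as a model satisfying (A1) with $\beta_1=0$.*

For bounded $q$ and constant $b_n$, take $r=r_0$ and let $\lambda_n\to0$ slowly. Parts (ii) and (iii) then show that $d_*>J/s_0$ is the exact condition on group size. Above it, the important groups are recovered even if none of their coefficient vectors is identified.

## 4 Concluding remarks

Arbitrary concurvity has a limited cost. Each smooth component can hide at most $1/s_0$ directions completely, and can slow estimation in a number of directions of order $\log n$.

Some continuity of $X$ is essential for this conclusion. Any fixed number of binary covariates, or of powers of one bounded covariate, are smooth functions of a single $T_1$.

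Two matters remain open. Our procedures search over supports, and we do not claim that they run in polynomial time. Also, the bounds in Theorems 3.2 and 3.3 need not match when both $d\log n\gg\log p$ and $qd\log n\gg\sqrt n$.

## 5 Proofs

Throughout, $n$ is large, and $c$ and $C$ denote positive constants whose values may change. We begin with five lemmas.

**Lemma 1.** *Under (A3), there are $c_0\in(0,1]$ and $c_*,c^*>0$, depending only on $K$, such that the following holds. If $u\Lambda\le c_0n$, then with probability at least $1-2e^{-c_0n}$,*
$$c_*\|v\|\le\|\mathbf Xv\|_n\le c^*\|v\|\qquad\text{for all }v\in S_u .$$

**Proof.** For a unit vector $v$, (A3) gives $1/(12K^2)\le\mathrm E(v'X)^2\le K^2$. By Bernstein's inequality, $\|\mathbf Xv\|_n^2$ is within $1/(48K^2)$ of its mean, except with probability $2e^{-cn}$. Apply this on a $1/4$-net of the unit sphere of each maximal support. There are at most $p^u9^{ud}\le e^{u\Lambda}$ net points, and passing from a net to its sphere at most doubles the deviation. ∎

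The next lemma uses the rescaling idea of Yomdin (1987). Integer parts of vectors are taken coordinatewise.

**Lemma 2.** *Let $s>1$, and let $\Gamma:[0,1]^J\to\mathbb R^m$ have coordinates in $H\mathcal G$. For $R\ge1$, the number of points $z=\lfloor\Gamma(t)\rfloor$ with $\|z\|_\infty\le R$ is at most $CR^J\{1+(H/R)^{J/s}\}$, where $C$ depends only on $s,J,m$.*

**Proof.** Let $h=\lceil(H/R)^{1/s}\rceil$ and divide $[0,1]^J$ into $h^J$ equal cubes. On one cube, write $t=t_0+x/h$ with $x\in[0,1]^J$. Decompose $\Gamma(t)=Q(x)+\rho(x)$, where $Q$ is the Taylor polynomial of degree $l\ge1$ at $x=0$. Then $\rho(0)=0$, and the first partial derivatives of each coordinate of $\rho$ are bounded by $Hh^{-s}\le R$. Consequently, $\|\lfloor\Gamma(t)\rfloor\|_\infty\le R$ implies $\|Q(x)\|_\infty\le(J+2)R$.

Consider the polynomials $Rx_j-i$ for integers $0\le i\le R$, and $Q_k(x)-i$ for $k\le m$ and integers $|i|\le(J+2)R+1$. There are at most $CR$ of them. Any $M\ge J$ polynomials of degree at most $l$ in $J$ variables realize at most $(ClM/J)^J$ sign vectors in $\{-1,0,1\}^M$ (Warren (1968), Pollack and Roy (1993)). Thus at most $CR^J$ sign vectors occur.

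Two of the relevant points with the same sign vector differ by at most $1/R$ in each $x_j$ and by at most one in each $Q_k$. Their values of $\Gamma$ therefore differ by at most $J+1$ in each coordinate. Each of the $h^J$ cubes thus contributes at most $CR^J$ points. ∎

**Lemma 3.** *Assume (A2) and the event of Lemma 1 with $u=u_n$. If $|a'v|\le\omega|v|_{\tau_n}$ for all $v\in S_{u_n}$, then $\min_zB_a(z)\le C\omega\tau_n$.*

**Proof.** We use Maurey's sampling argument (Pisier (1981)). Let $v$ belong to the convex hull of $E_n$, and write $v=\mathrm Ew$ for a finitely supported random element $w$ of $E_n$. By (2.1), $\mathbf Xw=f_w+\rho_w$ with $f_w\in\mathcal G$ and $\|\rho_w\|_n\le\delta_n$.

Let $\bar w\in S_{u_n}$ be the average of $M_n$ independent copies of $w$. Then $\mathbf X(\bar w-v)$ is the sum of an element of $2\mathcal G$ and a vector whose expected $\|\cdot\|_n$-norm is at most $\delta_n/\sqrt{M_n}\le C\tau_n$. Hence
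$$a'v=\mathrm E\,a'\bar w\le\omega\,\mathrm E|\bar w|_{\tau_n}\le\omega|v|_{\tau_n}+C\omega\tau_n .$$
By (2.1), this says that
$$\max_{v\in\operatorname{conv}E_n}\ \min_{z\in\omega\mathcal Z_{\tau_n}}\{a'v-\langle z,\mathbf Xv\rangle_n\}\le C\omega\tau_n .$$
Both sets are compact and convex, so the minimax theorem provides one $z\in\omega\mathcal Z_{\tau_n}$ that works for all $v$. Since $E_n$ is symmetric, this bounds the last term of $B_a(z)$. Each of the other two terms is at most $\omega\tau_n$. ∎

The lower bounds rest on the following construction. Its case $s\le1$ adapts the digit construction of Stong (1998). Badger and Palmer (2026) used Stong's maps to obtain surjections between cubes with the critical Hölder exponent; see also Shchepin (2026). We need a map that is a sum of curves, so we give the argument.

**Lemma 4.** *Fix $J$ and $m=r+1$. For $0<\tau\le1$, there is a map $\Gamma:[0,1]^J\to\mathbb R^m$ with coordinates in $C\tau^{-\kappa_r}\mathcal G$ whose range comes within $C\tau^{1-\kappa_r}$ of every point of $[0,1]^m$. If $\kappa_r=0$, the range can be made to contain $[0,1]^m$.*

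**Proof.** If $m\le J$, take $\Gamma(t)=(t_1,\dots,t_m)$. Otherwise write $\mathbb R^m=\mathbb R^J\times\mathbb R^{m-J}$, and let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$. We construct $\Gamma(t)=\sum_j\Gamma_j(t_j)$.

*The case $s>1$.* Put $D=J+s(m-J)$, $b=\lceil\tau^{-1/D}\rceil$ and $h=b^{m-J}$. List $\{0,\dots,b-1\}^{m-J}$ as $y_1,\dots,y_h$. Fix a smooth function $\phi$ on $[0,1]$ that vanishes near the endpoints and equals one on $[1/3,2/3]$. Define
$$\Gamma_j\Big(\frac{i-1+x}h\Big)=\phi(x)\big((3x-1)e_j,\ b^{-j}y_i\big),\qquad 0\le x\le1,\quad 1\le i\le h .$$
Its coordinates have Hölder norm at most $Ch^s\le C\tau^{-\kappa_r}$. The range of $\Gamma$ contains $[0,1]^J\times b^{-J}\{0,\dots,b^J-1\}^{m-J}$, and $b^{-J}\le\tau^{J/D}=\tau^{1-\kappa_r}$.

*The case $s\le1$.* Put $b=2^J$ and $\alpha=J/m$. Let $\mathcal K$ be the set of $(x,y)\in[0,1]\times[0,1]^{m-J}$ that have base-$b$ expansions of the following kind: where $x$ has digit $u$, each coordinate of $y$ has digit $u$ or $b-1-u$. This is the attractor of $b2^{m-J}=2^m$ similarities of ratio $1/b$ onto distinct grid cubes. It satisfies the open set condition and has dimension $1/\alpha$.

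The set $\mathcal K$ contains the main diagonals of the unit cube, whose union is connected and passes through the center of each of these grid cubes. By induction, the union of the cubes at each stage of the construction is connected. Hence their decreasing intersection $\mathcal K$ is connected.

A connected self-similar set of dimension $1/\alpha$ that satisfies the open set condition is the image of $[0,1]$ under an $\alpha$-Hölder map (Remes (1998); see Badger and Vellis (2021), Theorem 1.3). Let $(\gamma_0,\gamma_1):[0,1]\to\mathcal K$ be such a map, and set
$$\Gamma_j(t)=\big(\gamma_0(t)e_j,\ 2^{j-1}\gamma_1(t)\big).$$

Fix $x_1,\dots,x_J\in[0,1]$, and let $u_{ji}$ be the $i$th digit of $x_j$. Keep the first $J$ coordinates of $\Gamma$ equal to $x_1,\dots,x_J$. Each remaining coordinate can then take, independently of the others, any value in $\sum_{i\ge1}b^{-i}\mathcal D_i$, where
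$$\mathcal D_i=\Big\{\sum_{j=1}^J2^{j-1}w_j:\ w_j\in\{u_{ji},\,b-1-u_{ji}\}\Big\}.$$
The two choices of $w_j$ have opposite parity. By considering the first $j$ at which two selections differ, we see that $\mathcal D_i$ is a complete residue system modulo $b$. Choosing digits from last to first shows that $\sum_{i\le M}b^{-i}\mathcal D_i$ represents every multiple of $b^{-M}$ modulo one. The compact set $\sum_{i\ge1}b^{-i}\mathcal D_i$ is therefore dense modulo one, and so represents every real number modulo one.

Now replace $\Gamma_1$ by a curve that runs through its translates by $(0,-z)$, $z\in\{-1,\dots,b\}^{m-J}$, joined by segments. The curves remain $\alpha$-Hölder, and the range of $\Gamma$ contains $[0,1]^m$. This settles the case $s\le\alpha$, in which $\kappa_r=0$.

If $\alpha<s\le1$, replace each curve by its linear interpolant on $h=\lceil\tau^{-1/s}\rceil$ equal intervals. The error is at most $Ch^{-\alpha}\le C\tau^{1-\kappa_r}$. Over a distance $x$, the interpolant changes by at most $C\min(h^{1-\alpha}x,x^\alpha)\le Ch^{s-\alpha}x^s$. Finally, $h^{s-\alpha}\le C\tau^{-\kappa_r}$. ∎

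**Lemma 5.** *Let $\beta^1,\dots,\beta^M$ have norms at most $R$ and mutual distances at least $R/6$, with corresponding sample laws $P_1,\dots,P_M$. Suppose that, for some law $P_0$,*
$$\log M\ge8\max\{r+1,\ \max_i\mathrm{KL}(P_i,P_0)\}.$$
*Then every $r$-flat $\hat F$ satisfies $\max_iP_i\{\operatorname{dist}(\beta^i,\hat F)>R/24\}\ge1/2$.*

**Proof.** The $\beta^i$ within $R/24$ of a given flat project onto an $R/12$-separated subset of a ball of radius $R$ in that flat. There are thus at most $25^r$ of them. Let $\pi$ be the average of the probabilities $P_i\{\operatorname{dist}(\beta^i,\hat F)\le R/24\}$. The same average under $P_0$ is at most $25^r/M$. The data processing inequality gives
$$\pi\log(M/25^r)\le\max_i\mathrm{KL}(P_i,P_0)+\log2,$$
and hence $\pi\le1/2$. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma 1 and write $E=E(u,\tau)$. Each $v\in E$ satisfies $\|\mathbf Xv-f\|_n\le1$ for some $f\in\tau^{-1}\mathcal G$. Therefore $E$ is compact, and
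$$\|v\|\le 2J/(c_*\tau)\le Cn^{3/2},\qquad v\in E. \tag{5.1}$$
This proves both assertions when $m\le J/s_0$. From now on, let $m>J/s_0$.

For an $N\times m$ matrix $W$, write $\operatorname{vol}W=\det(W'W)^{1/2}$. By (A3), the rows of $\mathbf XW$ have density at most $K^m/\operatorname{vol}W$. The formula for the volume of a Euclidean ball gives, for nonrandom $W$ and any nonrandom $n\times m$ matrix $G$,
$$P\{\|\mathbf XW-G\|_F\le x\sqrt{nm}\}\le(\sqrt{2\pi e}\,Kx)^{nm}(\operatorname{vol}W)^{-n}. \tag{5.2}$$
We show that a large width forces one of a limited number of such events.

Suppose that $\omega_r(u,\tau)>A$, where $A\ge1$ is nonrandom. Choose $v_1,\dots,v_m\in E$ to maximize the volume of $V=(v_1,\dots,v_m)$. Each $v_i$ is farther than $A$ from the span of the others, since otherwise replacing it would increase the volume. Thus $\operatorname{vol}V\ge A^m$, and $\|Vx\|\ge A\|x\|_\infty$ for $x\in\mathbb R^m$.

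Round the entries of $V$ to multiples of $n^{-2}$, obtaining $W=(w_1,\dots,w_m)$. Since $ud\le n$, we have $\|w_i-v_i\|\le1/(2n)$, and so $\|(W-V)x\|\le\|Vx\|/2$. It follows that
$$\operatorname{vol}W\ge(A/2)^m,\qquad \|Wx\|\ge A\|x\|_\infty/2. \tag{5.3}$$
By (5.1), each $w_i$ belongs to a nonrandom set of size at most $p^un^{4ud}\le e^{4n}$.

The unit Hölder ball has a uniform $x$-net of logarithmic size at most $Cx^{-1/s}$ for $0<x\le1$. Hence $\tau^{-1}\mathcal G$ contains a uniform $1$-net of logarithmic size at most $CJ(J/\tau)^{1/s}\le Cn$. We can choose $f_1,\dots,f_m$ from this net so that
$$\|\mathbf Xw_i-f_i\|_n\le C,\qquad i\le m. \tag{5.4}$$
There are at most $e^{Cnm}$ possibilities for $(W,f_1,\dots,f_m)$. All constants so far depend only on $s$ and $K$.

(i) Round each $T_{ij}$ down to a multiple of $h=(\tau/J)^{1/s_0}$. This changes the values of $f_1,\dots,f_m$ by at most one, and there are at most $(2/h)^{nJ}$ rounded arrays. By (5.2)–(5.4) and $m>J$, the probability that the event of Lemma 1 holds and $\omega_r(u,\tau)>A$ is at most
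$$e^{Cnm}(2/h)^{nJ}(C/A)^{nm}\le(Ch^{-J/m}/A)^{nm}.$$
Take $A$ to be a large multiple of $h^{-J/m}$. This proves (i), and also (ii) when $s\le1$.

(ii) Let $s>1$. Constants may now depend on $J$ and $m$, but not on $A$. Put $W^\circ=AW(W'W)^{-1/2}$, so that $\operatorname{vol}W^\circ=A^m$. Its columns have length $A$. By (5.3), they are combinations of the $w_i$ with coefficients bounded by two. The same combinations of the $f_i$ define a map $\Gamma$ with coordinates in $2m\tau^{-1}\mathcal G$.

Let $G$ have rows $z_i=\lfloor\Gamma(T_i)\rfloor$. Then (5.4) gives $\|\mathbf XW^\circ-G\|_F\le C\sqrt n$. Each column of $W^\circ$ is a sum of $m$ disjointly supported vectors in $S_u$, so Lemma 1 gives $\|\mathbf XW^\circ\|_F\le CA\sqrt n$. Consequently $\sum_i\|z_i\|_\infty\le CAn$.

Fix $(W,f_1,\dots,f_m)$, and let $\mathcal N$ be the range of $\lfloor\Gamma\rfloor$. The number of sequences in $\mathcal N^n$ that obey the last inequality is at most
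$$e^{Cn}\Big(\sum_{z\in\mathcal N}e^{-\|z\|_\infty/A}\Big)^n\le\big[CA^J\{1+(\tau A)^{-J/s}\}\big]^n,$$
where we applied Lemma 2 with $R=A,2A,\dots$. With $D=J+s(m-J)$, (5.2) and the union bound now give the probability bound
$$\big[CA^{J-m}+CA^{-D/s}\tau^{-J/s}\big]^n.$$
This is at most $e^{-n}$ when $A$ is a large multiple of $\tau^{-J/D}=\tau^{\kappa_r-1}$. ∎

**Proof of Theorem 3.2.** Put $\Delta=\beta-\tilde\beta\in S_{2q}$. By the definition of $\tilde\beta$,
$$|\Delta|_{\delta_n}\le2\max_{z\in\mathcal Z^0}|\langle z,\mathbf X\Delta\rangle_n|\le4\max_{z\in\mathcal Z^0}|\langle z,g+\varepsilon\rangle_n|\le4L\delta_n+4\max_{z\in\mathcal Z^0}|\langle z,\varepsilon\rangle_n| .$$
We have $|\mathcal Z^0|\le e^{4n\delta_n^2}$ and $n\delta_n^2\ge1$. By (A4), for $x\ge1$ the last maximum exceeds $4\sigma x\delta_n$ with probability at most $2e^{-4x^2}$. Thus, for any $J$,
$$\zeta:=|\Delta|_{\delta_n}/\delta_n=O_p(1),\qquad\Delta\in\zeta E_n. \tag{5.5}$$

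Since $s>1/2$ and $J$ is fixed, Theorem 3.1 applies to both $(2q,\delta_n)$ and $(u_n,\tau_n)$. If $\kappa_r=0$, then (5.1) and (5.5) give $\|\Delta\|=O_p(1)$, as required.

Let $\kappa_r>0$. Because $J/\delta_n\le n^{3/2}$, Theorem 3.1(i) gives $\omega_{r_n}(2q,\delta_n)\le C$ with probability tending to one. By (2.2),
$$\operatorname{dist}(\Delta,V^{(3)})=O_p(\delta_n). \tag{5.6}$$

Write $B_i=B_{a_i}(z_i)$. By (2.2), Theorem 3.1(ii) and Lemma 3, with probability tending to one, every $B_i$ is at most $C\tau_n^{\kappa_r}$. Those with $a_i\perp V^{(2)}$ are at most $C\tau_n^{\kappa_{r+1}}$. Now $\kappa_{r+1}>\kappa_r$, and $\tau_n\le n^{-c}$ by (A2). Therefore
$$\sum_iB_i^2\le C\tau_n^{2\kappa_r}+C\tau_n^{2\kappa_{r+1}}\log n\le C\tau_n^{2\kappa_r}.$$

Next,
$$a_i'(\hat\beta-\beta)=\{\langle z_i,\mathbf X\Delta\rangle_n-a_i'\Delta\}+\langle z_i,g\rangle_n+\langle z_i,\varepsilon\rangle_n .$$
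The first two terms together have absolute value at most $(\zeta+L)B_i$. Given the covariates, the third has second moment at most $\sigma^2\|z_i\|_n^2/n\le\sigma^2B_i^2$. The result follows from (5.6) and the identity
$$\operatorname{dist}^2(\beta,\hat F_r)=\sum_i\{a_i'(\hat\beta-\beta)\}^2+\operatorname{dist}^2(\Delta,V^{(1)}+V^{(2)}+V^{(3)}).\qquad∎$$

**Proof of Theorem 3.3.** It is enough to prove separately the lower bound $\delta_n$ and the lower bounds $\tau^{\kappa_r}$ for $\tau=n^{-1/2}$ and $\tau=q\log p/n$.

*The term $\delta_n$.* Take $X\sim N(0,I)$, $T$ constant, $g=0$ and $N(0,\sigma^2)$ errors. Form $q$ disjoint blocks of $\lfloor p/q\rfloor$ groups. By a volume comparison, the shell $\{1/2\le\|x\|\le1\}\subset\mathbb R^d$ contains $2^d$ points at mutual distances at least $1/4$. In each block choose one group and one of these points. There are $Q=\lfloor p/q\rfloor2^d$ choices per block.

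A greedy selection gives $M\ge(Q/4)^{q/2}$ such vectors, any two of which differ in at least $q/2$ blocks. Multiply them by $R/\sqrt q$, where $R=c_1\delta_n$. Their norms are then at most $R$, and their mutual distances are at least $R/6$. Moreover $\log M\ge cn\delta_n^2\to\infty$, while the divergences from the model $\beta=0$ are at most $nR^2/(2\sigma^2)$. Lemma 5 applies when $c_1$ is small.

*The design for the terms $\tau^{\kappa_r}$.* Let $\Gamma$ be given by Lemma 4, and let $U$ be uniform on $[0,1]^m$. Choose $T$ as a finitely valued function of $U$ such that
$$\|\Gamma(T)-U\|\le\eta:=C\tau^{1-\kappa_r}\le1.$$
Independently of $U$, let $\xi\sim N(0,I_m)$ and $Z\sim N(0,I_{N-m})$ be jointly Gaussian with cross-covariance $\rho aw'$. Here $a$ and $w$ are unit vectors and $0\le\rho\le1/2$. Set
$$X=(\Gamma(T)+\eta\xi,\ Z).$$

We check (A3). Given $Z$, the vector $\xi$ has mean $\rho(w'Z)a$ and covariance between $I/2$ and $I$. The conditional density of $\Gamma(T)+\eta\xi-\eta\rho(w'Z)a$ at $y$ is therefore at most
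$$C\eta^{-m}\mathrm Ee^{-\|y-\Gamma(T)\|^2/(2\eta^2)}\le C\eta^{-m}\mathrm Ee^{-\|y-U\|^2/(4\eta^2)}\le Ce^{-\|y\|^2/16}.$$
For the last step, split the exponential into two equal factors. One is at most $Ce^{-\|y\|^2/16}$, and the other has expectation at most $C\eta^m$.

Thus the density of $X$ is at most $C$ times that of $(\sqrt8\,\xi^\circ+\eta\rho(w'Z)a,\ Z)$, where $\xi^\circ$ is an independent standard Gaussian vector. The covariance eigenvalues of this centered Gaussian vector lie between two positive absolute constants. Both parts of (A3) follow once $K$ exceeds a constant depending on $m$.

For $\theta\in\mathbb R^m$ with $\|\theta\|\le c_2\tau$, take
$$\beta=(\theta/\eta,\ \mu),\qquad g=-\theta'\Gamma/\eta ,$$
with $\mu\in\mathbb R^{N-m}$ specified below and an independent Gaussian error. By Lemma 4, (A1) holds when $c_2$ is small. The response is
$$Y=\theta'\xi+\mu'Z+\varepsilon .$$
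Hence $T$ is independent of $(\xi,Z,Y)$, and each observation is a fixed function of these four variables. Let $P_0$ be the sample law with $\theta=0$, $\mu=0$, $\rho=0$ and error variance $\sigma^2$. For each nonzero $\theta$, we construct a mixture $P_\theta$ of sample laws from $\mathcal P_n$ of this form such that
$$\mathrm{TV}(P_\theta,P_0)\le1/4. \tag{5.7}$$

*The case $\tau=n^{-1/2}$.* Take $\rho=0$, $\mu=0$ and error variance $\sigma^2$. The divergence from $P_0$ is at most $c_2^2/(2\sigma^2)$, which gives (5.7) for small $c_2$.

*The case $\tau=q\log p/n$.* We use a mixture of the kind in Cai and Guo (2017). Let $q_1=\lfloor q/2\rfloor$, and draw $q_1$ of the last $p-m$ groups at random. Let $w$ equal $q_1^{-1/2}$ in the first coordinate of each drawn group and zero elsewhere. Take
$$a=\theta/\|\theta\|,\quad \rho^2=\|\theta\|/\sigma,\quad \mu=-\sigma\rho w,\quad \operatorname{Var}\varepsilon=\sigma^2(1-\rho^2+\rho^4).$$
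Then $\beta$ has at most $m+q_1\le q$ nonzero groups, and (A4) holds. A direct calculation shows that $(\xi,Y/\sigma)$ is standard Gaussian. Its cross-covariance with $Z$ is $hw'$, where $h=(\rho a,-\rho(1-\rho^2))$ and $\|h\|^2\le2\rho^2\le1/2$.

If $Q$ and $\tilde Q$ are symmetric with operator norms below one, the likelihood ratios of $N(0,I+Q)$ and $N(0,I+\tilde Q)$ have inner product $\det(I-Q\tilde Q)^{-1/2}$ under $N(0,I)$. For two draws $w$ and $\tilde w$, this equals $(1-\|h\|^2w'\tilde w)^{-1}$. Let $H$ be the number of groups common to two independent draws. For $c_2\le\sigma/48$,
$$1+\chi^2(P_\theta,P_0)\le\mathrm Ee^{4n\rho^2H/q_1}\le\mathrm Ep^{H/4}\le\Big(1+\frac{q_1p^{1/4}}{p-m}\Big)^{q_1}\to1 .$$
The last inequality is Hoeffding's comparison of the hypergeometric and binomial laws, and the limit uses $q\le p^{1/3}$. This proves (5.7).

*Conclusion.* Draw $\theta$ uniformly from its ball. Then $\theta/\eta$ is uniform on a ball in $\mathbb R^m$ of radius $R=c_2\tau/\eta\asymp\tau^{\kappa_r}$. The projection of $\hat F$ on the first $m$ coordinates lies in a hyperplane. For a small $c_3$ depending on $m$, at most a quarter of the ball lies within $c_3R$ of any hyperplane.

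Under $P_0$, the projected flat therefore comes within $c_3R$ of $\theta/\eta$ with average probability at most $1/4$. By (5.7), the average under $P_\theta$ is at most $1/2$. Hence $\sup_{P\in\mathcal P_n}P\{\operatorname{dist}(\beta,\hat F)>c_3R\}\ge1/2$. ∎

**Proof of Theorem 3.4.** (i) The hypothesis ensures that $r_n<n$ and that Theorem 3.1(i) applies with $\tau=\delta_n$. Its constant does not depend on $J$, and neither does (5.5). Hence (5.6) holds.

(ii) Put $h=\lceil12(r+1)/J\rceil=o(\log n)$, $d=hJ$ and $b=\lfloor n^{1/(8+8sh)}\rfloor$. Then $b\to\infty$ and $\delta_n=\sqrt{d/n}$. Let $X$ be uniform on $[-1,1]^d$, and split its coordinates into $J$ blocks of length $h$. Divide $[-1,1]^h$ into $b^h$ equal cubes with centers $y_i$, and set $T_j=(i-1/2)b^{-h}$ when block $j$ lies in cube $i$.

With $\phi$ as in Lemma 4, define $\Gamma_j((i-1+x)b^{-h})=\phi(x)y_i$ and $\Gamma(t)=(\Gamma_1(t_1),\dots,\Gamma_J(t_J))$. Then $X-\Gamma(T)$ is uniform on $[-1/b,1/b]^d$.

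For $\|\beta\|\le R:=c_4b\delta_n$, take $g=-\beta'\Gamma$ and $N(0,\sigma^2)$ errors. Each component of $g$ has Hölder norm at most
$$CR\sqrt h\,b^{sh}\le Chn^{-1/8}\to0,$$
so (A1) holds. The divergence from the model $\beta=0$ is
$$n\|\beta\|^2/(6\sigma^2b^2)\le c_4^2d/(6\sigma^2).$$
The ball of radius $R$ contains $2^d$ points at mutual distances at least $R/2$, and $d\log2\ge8(r+1)$. For small $c_4$, Lemma 5 gives the assertion with $C_n=c_4b/24$. ∎

**Proof of Theorem 3.5.** By Theorem 3.2, with probability tending to one there is $b^*\in\hat F_r$ with $\|b^*-\beta\|\le\lambda_n$. On this event no zero group is selected, which proves (i).

For (ii), the same event has probability tending to one, because Theorem 3.2 is uniform and can be applied conditionally on $\beta$. Let $W_k$ be the projection of $V^{(1)}$ on the coordinates of group $k$. On the event, an important group can be missed only if $\operatorname{dist}(\beta_k,W_k)\le2\lambda_n$. The space $W_k$ has dimension at most $r$ and is independent of $\beta_k$.

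The projection of a uniform unit vector in $\mathbb R^{d_k}$ on a fixed $j$-dimensional subspace has length at most $x$ with probability at most $(ed_kx^2/j)^{j/2}$ (Dasgupta and Gupta (2003), Lemma 2.2). Apply this to a subspace of $W_k^\perp$ of dimension $j=d_k-r$, with $x=2\lambda_n/b_n$. Since $d_k/j\le r+1$, the probability is at most $\min\{1,C\lambda_n/b_n\}^{d_*-r}$. Summing over $A_1$ proves (ii).

For (iii), Lemma 4 with $m=d_1\le J/s_0$ gives a map $\Gamma$ with coordinates in $C\mathcal G$ whose range contains $[0,1]^{d_1}$. Let the first group of $X$ be uniform on this cube, and let the other coordinates be independent standard Gaussian variables. Take $T$ to be the lexicographically smallest preimage of the first group under $\Gamma$. The contribution of that group to (1.1) is then exactly $\beta_1'\Gamma(T)$, and $\beta_1'\Gamma\in L\mathcal G$ when $\|\beta_1\|\le c$. Moving this term into $g$ leaves the law of the data unchanged. ∎
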